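# The cost of temperature in learning doped bosonic Gaussian states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pure state prepared by Gaussian unitaries and a constant number of local non-Gaussian gates can be learned in polynomial time. We ask what happens when the circuit starts from thermal light, with a known mean photon number $\nu$ in each of its $n$ modes. We study the energy-constrained states that a Gaussian unitary turns into a constant number of arbitrary modes and a thermal background. Polynomially many copies always suffice, but the running time depends sharply on temperature. We give a tomography algorithm whose running time has exponent $O(1+k)$. At trace-distance error $\varepsilon$, the number $k$ grows as $\log(1/\varepsilon)/\log(1/\nu)$ for a cold background and as $\nu^2\log(1/\varepsilon)$ for a hot one. The same $k$ governs a lower bound for algorithms that use only expectation values. For arbitrary quantum algorithms whose output allows homodyne densities to be evaluated, we give a reduction from learning with errors. If that problem is near-exponentially hard, the time needed at small constant error, for $\log n\le\nu\le\sqrt n$, is $\exp(\nu^2)$ up to factors polylogarithmic in $n$ in the exponent. If it is merely superpolynomially hard, one specially designed two-mode gate, followed by an unknown interferometer, already rules out efficient tomography when $\nu$ is a small power of $n$.

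## I. Introduction

Tomography of a general continuous-variable state is impractical even for a few modes, so the useful question is which states can be learned efficiently. Mele *et al.* [1] found two such classes. One is the class of all Gaussian states, pure or mixed. The other consists of the *doped* states, obtained from the vacuum by Gaussian unitaries and a constant number of local non-Gaussian gates. Together these results suggest that a few non-Gaussian gates never make a Gaussian state hard to learn.

Both directions have since advanced [2]. The sample complexity of Gaussian tomography is now known [3], and thermal noise can make Gaussian states easier to learn [4]. The result on doping has been extended to pure states of low symplectic rank [5] and to unitaries [6]. There are also algorithms that fit a Gaussian state to a non-Gaussian one [7, 8]. To our knowledge, none of this work covers the combination of the two classes of [1], namely a few non-Gaussian gates acting on a *mixed* Gaussian state. That is the relevant case for microwave and mechanical modes, whose thermal occupation is rarely negligible.

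We show that the combination behaves unlike either class. In the vacuum, a non-Gaussian mode must be noisier than the background, so the covariance matrix locates it. In thermal light it can imitate the background in many moments. We determine how many, and show that this number controls the running time.

The classical relative of this problem is non-Gaussian component analysis [9]. Its hardness has been shown for statistical queries [10] and derived from lattice problems [11, 12], and our lower bounds build on those ideas. Classically, no finite number of moments forces a distribution to be close to a Gaussian in total variation. For a quantum mode a finite number does, and that number is set by the temperature.

### Doped thermal states

Let $\tau$ be the one-mode thermal state with mean photon number $\nu$, let $\mu=2\nu+1$, and let $\hat E=\hat N+n/2$ be the energy. For $1\le t<n$, let $\mathcal C(n,t,\nu,E)$ be the set of states

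$$
\rho=G\,(\omega\otimes\tau^{\otimes(n-t)})\,G^\dagger,\qquad \operatorname{Tr}[\rho\hat E^2]\le n^2E^2, \tag{1}
$$

where $G$ is any Gaussian unitary and $\omega$ is any $t$-mode state. The parameters $n,t,\nu,E$ are known to the learner.

By [1, Theorem 5], a Gaussian circuit doped with $t'$ gates of locality $\kappa$ equals $G(u\otimes\mathbb 1)G_{\rm passive}$, with $u$ acting on $\kappa t'$ modes. Passive unitaries fix $\tau^{\otimes n}$. On thermal input, such a circuit therefore produces a state of the form (1) with $t=\kappa t'$.

### The running time and its exponent

For a trace-distance error $\varepsilon\le1/2$, define

$$
k(\nu,\varepsilon)=\frac{\log(1/\varepsilon)}{\log\!\big(1+\frac1{2\nu(\nu+1)}\big)},\qquad k(0,\varepsilon)=0. \tag{2}
$$

**Theorem 1 (Tomography at every temperature).** *For fixed $t$, tomography of $\mathcal C(n,t,\nu,E)$ can be achieved with*
$$(nE/\varepsilon)^{O(1+k(\nu,\varepsilon))}$$
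*copies and time. The algorithm measures one copy at a time and outputs a Gaussian unitary and a density matrix on at most $t$ modes.*

The algorithm is polynomial when $\nu\le\varepsilon^{\Omega(1)}$, or when $\nu$ and $\varepsilon$ are constants. It is quasi-polynomial when $\nu$ is polylogarithmic.

It uses only *statistical queries* [14]. Such a query names a one-copy observable of norm at most one and returns its expectation value within a tolerance $\theta$. The next theorem bounds all algorithms of this kind, whatever observables and computing power they use.

**Theorem 2 (Lower bound for statistical queries).** *Let $n\ge2$, $\nu>0$ and $r=\lfloor k(\nu,9\varepsilon)\rfloor\ge1$. Tomography of $\mathcal C(n,1,\nu,\mu)$ by statistical queries of tolerance $\theta$ needs at least $\frac{\theta^2}{6}\binom{n+r-1}{r}$ queries.*

Measure the cost as the number of queries divided by $\theta^2$. If $E\ge\mu$ and $1/\varepsilon\ge81$ are polynomially bounded and $k\le\sqrt n$, the cost is thus $n^{\Theta(k)}$ as soon as $k\ge2$. At $\varepsilon=1/n$ it is polynomial for $\nu=n^{-\Omega(1)}$ and superpolynomial for $\nu\ge n^{-o(1)}$. The second case includes every fixed positive temperature.

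### Hardness for all quantum algorithms

To cover joint measurements, we reduce from learning with errors (LWE) with a secret in $\{\pm1\}^d$. We call a learner *explicit* if its output allows the joint density of local homodyne measurements to be evaluated. The algorithms of [1] for Gaussian and doped states are explicit, and so is that of Theorem 1. Precise definitions are in the Methods.

**Theorem 3 (Reduction from LWE).** *Let $\nu\ge1$, $d\le n$ and $d\log(8d)\le\mu^2\log\frac1{100\varepsilon}$. An explicit learner for $\mathcal C(n,1,\nu,\mu)$ that runs in time $T$ solves LWE in dimension $d$ in time $\operatorname{poly}(T,n,\nu,1/\varepsilon)$.*

Suppose that LWE needs time $2^{d/\operatorname{polylog}d}$. Fix $\varepsilon=1/300$ and let $\log n\le\nu\le\sqrt n$. Theorems 1 and 3 then show that the optimal time of an explicit learner for this class satisfies

$$
\nu^2/\operatorname{polylog}\nu\ \le\ \log T\ \le\ O(\nu^2\log n). \tag{3}
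$$

### One gate is enough

The hard states above have one non-Gaussian mode, but they need not come from a unitary gate, since a gate preserves the spectrum. Let $\mathcal D(n,\nu)$ be the set of states in $\mathcal C(n,2,\nu,2\mu)$ obtained from $\tau^{\otimes n}$ by one two-mode unitary followed by a passive interferometer.

**Theorem 4 (Hardness with a single gate).** *The following hold even if the learner knows the gate.*

*(a) Let $n\ge3$, $\nu>0$, $\varepsilon\le1/60$ and $r=\lfloor\log\frac1{21\varepsilon}/\log(1+\frac1\nu)\rfloor\ge1$. Tomography of $\mathcal D(n,\nu)$ by statistical queries of tolerance $\theta$ needs at least $\frac{\theta^2}{100}\binom{n+r-2}{r}$ queries.*

*(b) There is a constant $c>0$ with the following property. Let $\nu\ge1/c$, $\varepsilon=\nu^{-17}$, $d<n$ and $d\log(8d)\le c\nu$. An explicit learner for $\mathcal D(n,\nu)$ that runs in time $T\le e^{c\nu}$ solves LWE in dimension $d$ in time $\operatorname{poly}(T,n,\nu)$.*

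So if LWE has no polynomial-size quantum circuits, explicit tomography is inefficient with one gate and $\nu=n^\delta$, for any fixed $0<\delta\le1$. The same circuits applied to the vacuum are learned efficiently by the algorithm of [1].

### The number of copies

The obstacle in Theorems 3 and 4(b) is computational, because the copies do contain the information.

**Theorem 5 (Sample complexity).** *(a) At every temperature, $(nE/\varepsilon)^{O(t)}$ copies suffice for tomography of $\mathcal C(n,t,\nu,E)$ with joint measurements.*

*(b) Let $\nu\ge1$, $n\ge40$ and $\varepsilon\le1/25$. With adaptive single-copy measurements, tomography of $\mathcal C(n,1,\nu,\mu)$ needs at least $\frac14\big(1+\frac\mu n\log\frac1{9\varepsilon}\big)^n$ copies.*

Part (b) closely follows the hard states and arguments of Coroi and Oh [18] and of Chen *et al.* [19]. Our only addition is that these states have a single non-Gaussian mode and are far from thermal in trace distance.

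## II. Discussion

Efficient learning of doped Gaussian states is a low-temperature phenomenon. The number $k$ of moments in which a mode can imitate thermal light sets the exponent of our algorithm, the exponent of the statistical-query bound and, up to a logarithm, the dimension of the LWE instance that a hot state can carry.

The results have the following limits.

- Theorem 1 assumes a uniform, known background temperature. We do not treat arbitrary mixed Gaussian inputs.
- At fixed temperature, our superpolynomial bounds hold only for statistical queries.
- The LWE bounds do not cover learners that output only a circuit preparing the state.
- For a single unitary gate at high temperature we obtain the exponent $\nu$, not $\nu^2$.
- The gate in Theorem 4 is engineered. Gates generated by polynomials of unrestricted degree, as in [1], can approximate it [22], but we make no claim about a cubic or Kerr gate.

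## References

[1] F. A. Mele, A. A. Mele, L. Bittel, J. Eisert, V. Giovannetti, L. Lami, L. Leone, S. F. E. Oliviero, *Learning quantum states of continuous-variable systems*, Nat. Phys. 21, 2002 (2025), arXiv:2405.01431.

[2] F. A. Mele, *Advances in quantum learning theory with bosonic systems*, arXiv:2605.08082.

[3] S. Chen *et al.*, *Optimal tomography of bosonic and fermionic Gaussian states*, arXiv:2607.11847.

[4] S. Chen, A. A. Mele, F. A. Mele, J. Preskill, *When are bosonic Gaussian states classical to learn?*, arXiv:2609.26705.

[5] F. A. Mele, S. F. E. Oliviero, V. Upreti, U. Chabaud, *The symplectic rank of non-Gaussian quantum states*, arXiv:2504.19319.

[6] X. Zhao, Q. Zhuang, *Efficient learning of bosonic unitaries beyond the Gaussian class*, arXiv:2607.27534.

[7] A. Arulandu, S. Chen, Z. Chen, J. Li, E. Ma, *Finding Gaussian structure in bosonic states*, arXiv:2610.06810.

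[8] S. N. Swain, T. C. Ralph, J. Eisert, N. Walk, *Tomography of approximately Gaussian mixed states*, arXiv:2611.09322.

[9] G. Blanchard *et al.*, *In search of non-Gaussian components of a high-dimensional distribution*, JMLR 7, 247 (2006).

[10] I. Diakonikolas, D. Kane, A. Stewart, *Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures*, FOCS 2017.

[11] J. Bruna, O. Regev, M. J. Song, Y. Tang, *Continuous LWE*, STOC 2021.

[12] A. Gupte, N. Vafa, V. Vaikuntanathan, *Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures*, FOCS 2022.

[13] A. Damian, J. D. Lee, J. Bruna, *The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models* (2025).

[14] S. Arunachalam, A. Grilo, H. Yuen, *Quantum statistical query learning*, arXiv:2002.08240.

[15] O. Regev, *On lattices, learning with errors, random linear codes, and cryptography*, J. ACM 56 (2009).

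[16] D. Micciancio, *On the hardness of learning with errors with binary secrets*, Theory Comput. 14 (2018).

[17] P. Kirchner, P.-A. Fouque, *An improved BKW algorithm for LWE with applications to cryptography and lattices*, CRYPTO 2015.

[18] E. Coroi, C. Oh, *Exponential advantage in continuous-variable quantum state learning*, arXiv:2501.17633.

[19] S. Chen, J. Cotler, H.-Y. Huang, J. Li, *Exponential separations between learning with and without quantum memory*, FOCS 2021.

[20] C. Bădescu, R. O'Donnell, *Improved quantum data analysis*, STOC 2021.

[21] F. Kirwan, *Convexity properties of the moment mapping, III*, Invent. Math. 77, 547 (1984).

[22] F. Arzani, R. I. Booth, U. Chabaud, *Effective descriptions of bosonic systems can be considered complete*, Nat. Commun. (2025).

## III. Methods

### A. Tomography and running time

A learner must output, with probability at least $2/3$, a description of a state within trace distance $\varepsilon$ of $\rho$. It is a quantum circuit that receives each mode in the Fock basis, encoded in qubits up to a cutoff of its choice. A Gaussian unitary with polynomially bounded parameters factors into $O(n^2)$ gates on one or two modes. It can therefore be applied within error $\eta$ in time $\operatorname{poly}(nE/\eta)$.

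A learner running in time $T$ is *explicit* if its output is a classical program for the following task. Given one quadrature of each mode, evaluate their joint density in the estimated state, in time polynomial in $T$ and the number of bits of precision. A description of the form (1), with fixed $t$ and a finite matrix $\omega$, is explicit: the density is a Gaussian times a polynomial in at most $2t$ linear forms. Some such requirement is needed, since otherwise the raw measurement record could count as a description.

### B. Learning with errors

Fix a modulus $2d<Q\le\operatorname{poly}(d)$ and a known symmetric noise distribution on $\mathbb Z_Q$ with $\beta:=\mathbb E\cos(2\pi e/Q)\ge1/2$. An LWE sample is $(u,\langle u,s\rangle+e)$, where $u\in\mathbb Z_Q^d$ is uniform and the secret $s\in\{\pm1\}^d$ is drawn once. *Solving LWE* means distinguishing a stream of such samples from a uniform stream with advantage $1/2$. We allow non-uniform quantum circuits.

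For suitable $Q$ and Gaussian noise, a polynomial-size solution would give polynomial-size quantum circuits for approximating worst-case lattice problems within polynomial factors [15, 16]. The stronger assumption used in (3) is consistent with the attacks known to us [17].

### C. Notation

Put $q=\nu/(\nu+1)$, so that $\tau=(1-q)\sum_jq^j|j\rangle\langle j|$. We write $\boldsymbol\tau$ for the tensor power of $\tau$ on the modes in question. With $\hat R$ the vector of quadratures, let $D(\xi)=e^{i\xi\cdot\hat R}$, so that $\operatorname{Tr}[\boldsymbol\tau D(\xi)]=e^{-\mu|\xi|^2/4}$.

A unit vector $v\in\mathbb C^n$ defines the mode $a_v=\sum_i\bar v_ia_i$. For a one-mode operator $h$, we write $h_v$ for $h$ acting on that mode. The projector onto at most $M$ photons in total is $\Pi_M$. We set $Z=nE/\varepsilon\ge2$ and note that $\mu\le2nE$. Logarithms are natural, and $C_t$ and $O_t$ denote constants that depend only on $t$.

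# Supplemental material

## S1. Preliminaries

**Wick products.** Write $a_i=\sqrt{\nu+1}\,c_i+\sqrt\nu\,c_i'^\dagger$ with $2n$ auxiliary modes $c_i,c_i'$. Their joint vacuum $\Psi$ purifies $\boldsymbol\tau$. For a product $P$ of ladder operators $a_i,a_i^\dagger$, let ${:}P{:}$ be its normal ordering with respect to $c,c'$. This is again a polynomial in the $a_i,a_i^\dagger$. It is multilinear in the factors of $P$, it factorises over orthogonal modes, and it has thermal mean zero unless $P$ is empty. By Wick's theorem, a product of at most $K$ ladder operators equals its thermal mean plus at most $K^K$ non-constant Wick products, with coefficients of modulus at most $\mu^K$.

**Lemma S1 (Weyl operators).**

*(a) If $|\xi|^2\ge128M$, then $\|\Pi_MD(\xi)\Pi_M\|\le e^{-|\xi|^2/8}$.*

*(b) On one mode, $|\langle j+m|D(\xi)|j\rangle|\le(e|\xi|\sqrt{j+m}/m)^m$.*

*(c) Let $\delta$ be a difference of two states on $\mathsf B\otimes\mathsf C$, where $\mathsf C$ has at most $t$ modes. Let $\Pi_M$ act on $\mathsf C$, with $M\ge1$. Then*
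$$
\|\Pi_M\delta\Pi_M\|_1\le C_tM^{3t}\Big(e^{-8M}+\sup_{|\xi|^2\le128M}\|\operatorname{Tr}_{\mathsf C}[\delta D(\xi)]\|_1\Big).
$$

*Proof.* For a suitable mode, $D(\xi)=e^{-|\alpha|^2/2}e^{\alpha a^\dagger}e^{-\bar\alpha a}$ with $|\alpha|^2=|\xi|^2/2$. The operator $a$ preserves the range of $\Pi_M$ and has norm at most $\sqrt M$ there. So the norm in (a) is at most $e^{-|\alpha|^2/2+2|\alpha|\sqrt M}$, which gives (a).

The modulus in (b) is $\sqrt{j!/(j+m)!}\,|\alpha|^me^{-|\alpha|^2/2}|L_j^{(m)}(|\alpha|^2)|$. Now use the classical Laguerre bound $|L_j^{(m)}(y)|\le\binom{j+m}{j}e^{y/2}$ for $y\ge0$, and $m!\ge(m/e)^m$.

For (c), let $\mathsf C$ have $t'$ modes. For Fock states $j,l$ of $\mathsf C$,
$$
\langle j|\delta|l\rangle=\int\frac{d\xi}{(2\pi)^{t'}}\,\langle j|D(-\xi)|l\rangle\,\operatorname{Tr}_{\mathsf C}[\delta D(\xi)].
$$
By (a), the region $|\xi|^2>128M$ contributes at most $C_te^{-8M}$. Its complement has volume at most $C_tM^t$. Sum over the at most $(M+1)^{2t}$ pairs $j,l$. ∎

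**Lemma S2 (Gaussian frames).** *Let $\rho\in\mathcal C(n,t,\nu,E)$.*

*(a) In (1), one can choose $G$ with displacement and symplectic matrix of norm $Z^{O(1)}$, and such that $\sigma=\omega\otimes\boldsymbol\tau$ has $\operatorname{Tr}[\sigma\hat E^2]\le Z^{O(1)}$.*

*(b) A Gaussian unitary whose displacement and symplectic matrix are within $\eta$ of $0$ and $\mathbb 1$ moves any passive rotation of $\sigma$ by at most $\eta Z^{O(1)}$ in trace norm.*

*(c) From the mean and covariance matrix of $\rho$, known within $\eta$, one can compute a Gaussian unitary $G_0$ such that $G_0^\dagger\rho G_0$ is within $\eta Z^{O(1)}$ of a passive rotation of $\sigma$.*

*Proof.* We may assume that $\eta$ is below a suitable inverse power of $Z$. A polynomial $H$ of degree at most two in $\hat R$, with coefficients at most one, satisfies $H^\dagger H\le n^{O(1)}\hat E^2$.

(a) Absorb a $t$-mode Gaussian unitary into $G$, so that $\omega$ has zero mean and a covariance matrix in Williamson form. Then $G$ consists of the mean $\mathbf m$ of $\rho$ and a symplectic matrix $S$ for which $V=S\Lambda S^T$ is a Williamson decomposition of the covariance matrix of $\rho$. We have $\|S^{\pm1}\|^2\le\|V\|\le4nE$ and $|\mathbf m|^2\le2nE$. The moment bound follows because $G\hat EG^\dagger$ is quadratic with coefficients $Z^{O(1)}$.

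(b) Such a unitary is a product of two factors $e^{iH}$, where $H$ has degree at most two and coefficients $O(\eta)$. For any state $\sigma'$ we have $\|(e^{iH}-1)\sqrt{\sigma'}\|_2\le\|H\sqrt{\sigma'}\|_2$.

(c) With $\Omega$ the symplectic form, $\Omega V^{-1}\Omega^T=S\Lambda^{-1}S^T$. The matrix geometric mean $\#$ commutes with congruences, so
$$SS^T=V\,\#\,(\Omega V^{-1}\Omega^T).$$
The estimate satisfies $e^{-\eta'}V\le\hat V\le e^{\eta'}V$ with $\eta'=\eta Z^{O(1)}$. Let $\hat S$ be a Williamson matrix of $\hat V$. Monotonicity and homogeneity of $\#$ give
$$e^{-\eta'}SS^T\le\hat S\hat S^T\le e^{\eta'}SS^T.$$
So in the polar decomposition $\hat S^{-1}S=PO$, the factor $O$ is passive and $\|P-\mathbb 1\|\le\eta'$. Build $G_0$ from $\hat S$ and the estimated mean, and apply (b). ∎

## S2. Tomography of doped thermal states

### A. Finitely many moments determine a thermal mode

The lemma allows an arbitrary side system $\mathsf B$, whose dimension does not affect the degree $K$.

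**Lemma S3 (Rigidity of thermal states).** *There are $K=O_t(1+k(\nu,\varepsilon))$ and $\eta_*=\varepsilon^2e^{-O_t(K)}$ with the following property. Let $\omega$ be a state on $\mathsf B\otimes\mathsf C$, where $\mathsf C$ has at most $t$ modes and finite moments, and let $\delta=\omega-\omega_{\mathsf B}\otimes\boldsymbol\tau$. Suppose that*
$$\|\operatorname{Tr}_{\mathsf C}[\delta P]\|_1\le\eta_*$$
*for every product $P$ of at most $K$ ladder operators of $\mathsf C$. Then $\|\delta\|_1\le\varepsilon$.*

*Proof.* Let $\hat N$ count the photons in $\mathsf C$, and let $\langle\cdot\rangle$ denote the mean in either $\omega$ or $\omega_{\mathsf B}\otimes\boldsymbol\tau$. The operator $r!\binom{\hat N}{r}$ is a sum of at most $t^r$ products of $2r$ ladder operators. The thermal mean of $\binom{\hat N}{r}$ is at most $\binom{r+t-1}{r}\nu^r\le(t\nu)^r$. Hence
$$
\Big\langle\binom{\hat N}{r}\Big\rangle\le(t\nu)^r+t^r\eta_*\qquad(2r\le K). \tag{S1}
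$$
If both states have weight at most $p$ outside $\Pi_M$, the gentle measurement lemma gives $\|\delta-\Pi_M\delta\Pi_M\|_1\le4\sqrt p$. We distinguish two cases according to a small constant $\nu_0=\nu_0(t)$.

*Case $\nu\ge\nu_0$.* Take $r=\lceil C_t\log(1/\varepsilon)\rceil$, $M=\lceil et\mu r\rceil$, $K=2\lceil250\mu M\rceil$ and $\eta_*\le e^{-K}$. In this range, $K=O_t(\mu^2\log(1/\varepsilon))=O_t(k)$. By (S1) and $\binom Mr\ge(M/r)^r$, we have $p\le2e^{-r}$.

Let $|\xi|^2\le128M$ and $Y=\xi\cdot\hat R$. This is a combination of ladder operators whose coefficients have total modulus at most $\sqrt{2t}\,|\xi|$. Write $e^{iY}$ as its Taylor polynomial of degree $K-1$ plus a remainder $f(Y)$, where $|f(y)|\le y^K/K!$.

By the spectral theorem for $Y$, the partial trace of either state against $f(Y)$ has trace norm at most $\langle Y^K\rangle/K!$. In the thermal state, $Y$ is Gaussian with variance $\mu|\xi|^2/2$. Applying the hypothesis to $Y,\dots,Y^K$, we obtain
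$$
\|\operatorname{Tr}_{\mathsf C}[\delta D(\xi)]\|_1\le\eta_*e^{\sqrt{2t}|\xi|}+2\,\frac{(\mu|\xi|^2/4)^{K/2}}{(K/2)!}\le e^{-K+16\sqrt{tM}}+2e^{-K/2}.
$$
The last step uses $K\ge64e^2\mu M$. Lemma S1(c) now gives $\|\delta\|_1\le C_te^{-M}+6e^{-r/2}$, which is at most $\varepsilon$ if the constant in $r$ is large enough.

*Case $\nu<\nu_0$.* Let $M=\lceil4\log(2/\varepsilon)/\log(1/\nu)\rceil$ and $K=4M+2$, with $M=0$ if $\nu=0$. Then $K=O(1+k)$. Put $g(N)=\sum_{r\le M}(-1)^r\binom Nr$. We have $g(0)=1$, and $|g(N)|=\binom{N-1}{M}\le\binom N{M+1}$ for $N\ge1$.

For multi-indices $j,l$ with $|j|,|l|\le M$, consider
$$P_{jl}=\frac{a^{\dagger l}g(\hat N)a^j}{\sqrt{j!\,l!}}.$$
The hypothesis gives $\|\operatorname{Tr}_{\mathsf C}[\delta P_{jl}]\|_1\le e^t\eta_*$. The difference $P_{jl}-|l\rangle\langle j|$ has the same form as $P_{jl}$, with the value $g(0)$ replaced by zero. By Cauchy–Schwarz, its partial trace against either state has trace norm at most $\sqrt{\langle B_j\rangle\langle B_l\rangle}$, where
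$$
B_j=\frac1{j!}\,a^{\dagger j}\binom{\hat N}{M+1}a^j\le\binom{\hat N}{M+1+|j|}\binom{M+1+|j|}{|j|}.
$$
By (S1), $\langle B_j\rangle\le(2t\nu)^{M+1}+(2t)^{2M+1}\eta_*$. The same bound holds for $p\le\langle B_0\rangle$. There are at most $4^{tM}$ pairs $j,l$, so
$$\|\delta\|_1\le(C_t\nu)^{(M+1)/2}+C_t^{M+1}\sqrt{\eta_*}.$$
For $\nu_0=C_t^{-2}$ the first term is at most $\nu^{(M+1)/4}\le\varepsilon/2$. A suitable $\eta_*$ of the stated form makes the second at most $\varepsilon/2$. ∎

### B. Proof of Theorem 1

The algorithm finds the non-Gaussian modes one at a time, using those already found as side information. The same strategy is used for classical multi-index models [13]. We obtain error $O(\varepsilon)$, and rescaling $\varepsilon$ finishes the proof.

Let $\sigma$ be as in Lemma S2. Every passive rotation of $\sigma$ has the form $\sigma_{\mathsf A}\otimes\boldsymbol\tau_{\mathsf A^\perp}$ for a $t$-dimensional subspace $\mathsf A\subset\mathbb C^n$. We call $\mathsf A$ its *hidden subspace*.

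**A filter.** High moments of $\sigma$ need not exist, so we use $F=e^{-\zeta\hat N/2}$. Choose $\zeta=Z^{-O(1)}$ small and $L=Z^{O(1)}$ large enough for the following to hold, by gentle measurement. Applying $F$, projecting any set of modes onto at most $L$ photons, and renormalising succeeds with probability at least $1/2$. It also moves $\boldsymbol\tau$ and every passive rotation of $\sigma$ by at most $\varepsilon$.

The filter factorises over any orthonormal basis of modes. It therefore preserves the hidden subspace, and it lowers $\nu$ to a known value $\tilde\nu$, determined by $\tilde q=qe^{-\zeta}$. Below, Wick products and the constants $K,\eta_*$ of Lemma S3 refer to $\tilde\nu$. Note that $k(\tilde\nu,\varepsilon)\le k(\nu,\varepsilon)$ and $K\le Z^{O_t(1)}$. Set
$$\vartheta=\frac{\eta_*}{4(L+1)^{2t}(nK\mu)^K}=Z^{-O_t(K)}.$$

**The invariant.** At the start of round $b$, we know a Gaussian unitary $G_b$ with the following property. The state $\rho_b=G_b^\dagger\rho G_b$ is within $\eta_b$ of a passive rotation $\sigma_b$ of $\sigma$ whose hidden subspace $\mathsf A$ contains $\mathsf B=\operatorname{span}(e_1,\dots,e_b)$.

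For $b=0$, Lemma S2(c) provides $G_0$ at cost $\operatorname{poly}(Z/\eta_0)$. The required means and covariances can be obtained from statistical queries, because clipping a quadratic observable at level $y$ changes its mean by at most $Z^{O(1)}/y$.

**Round $b$.** Using copies of $\rho_b$, estimate all the numbers
$$
\Theta(j,l,P)=\operatorname{Tr}\big[\sigma_b\,F\,(|l\rangle\langle j|\otimes{:}P{:})\,F\big].
$$
Here $j,l$ are Fock states of $\mathsf B$ with at most $L$ photons, and $P$ is a product of between $1$ and $K$ ladder operators of the modes $b+1,\dots,n$.

There are $Z^{O_t(K)}$ such numbers, and each operator has norm $Z^{O_t(K)}$. Each operator is also a tensor product of one-mode operators, of which at most $t+K$ are not Hermitian. Splitting these into Hermitian parts leaves product observables, which can be measured mode by mode. So all the numbers can be estimated within $\eta_b'=Z^{O_t(K)}\eta_b$ in time $Z^{O_t(K)}\operatorname{poly}(1/\eta_b)$. We will ensure that $\sqrt n\,\eta_b'\le\vartheta/2$.

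Let $\mathsf C=\mathsf A\cap\mathsf B^\perp$. If one factor of $P$ is a ladder operator of a mode in $\mathsf A^\perp$, then $\Theta=0$. Indeed, expand the other factors along $\mathsf C\oplus\mathsf A^\perp$. Every term contains a non-constant Wick product on $\mathsf A^\perp$, where the filtered state is thermal and uncorrelated with the rest.

Now fix all the data of $\Theta$ except the mode index of one factor. By the previous paragraph, the resulting vector lies in $\mathsf C$, after complex conjugation if that factor is a creation operator.

*Suppose that some estimate exceeds $\vartheta$ in modulus.* Varying one of its mode indices gives a vector $\hat f\in\mathsf B^\perp$ with $|\hat f|>\vartheta$. It lies within $\sqrt n\,\eta_b'$ of a vector $f\in\mathsf C$, and in particular $f\ne0$. Some unitary that fixes $\mathsf B$ and is within $O(\sqrt n\,\eta_b'/\vartheta)$ of the identity maps $f/|f|$ to $\hat f/|\hat f|$. Apply it to $\sigma_b$ in the analysis, so that the hidden subspace now contains $\hat f$.

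The algorithm then changes frame by a passive unitary that fixes $\mathsf B$ and maps $\hat f/|\hat f|$ to $e_{b+1}$. By Lemma S2(b), the invariant holds with $\eta_{b+1}=Z^{O_t(K)}\eta_b$. This case cannot occur for $b=t$, since then $\mathsf C=0$.

*Otherwise, stop.* In this case every $|\Theta|$ is at most $2\vartheta$. Let $\omega'$ be the state on $\mathsf B\oplus\mathsf C$ obtained from $\sigma_b$ by filtering and projecting $\mathsf B$ onto at most $L$ photons. Take a product of at most $K$ ladder operators of $\mathsf C$. Expand it into Wick products, and expand those in the coordinate modes. The non-constant terms have coefficients of total modulus at most $(nK\mu)^K$.

By the choice of $\vartheta$, the state $\omega'$ satisfies the hypothesis of Lemma S3. Undoing the filter and the projection, we get
$$\|\rho_b-(\rho_b)_{\mathsf B}\otimes\boldsymbol\tau\|_1=O(\varepsilon+\eta_b).$$
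Estimate $(\rho_b)_{\mathsf B}$ entry by entry up to $L$ photons, and round the result to a state $\hat\omega$. This costs $Z^{O(t)}$. Output $G_b(\hat\omega\otimes\boldsymbol\tau)G_b^\dagger$.

There are at most $t+1$ rounds. Hence $\eta_0=Z^{-O_t(K)}$ ensures that $\sqrt n\,\eta_b'\le\vartheta/2$ and $\eta_b\le\varepsilon$ throughout. The total cost is $Z^{O_t(K)}$. ∎

## S3. Three families of hard states

We have $\operatorname{Tr}[\boldsymbol\tau\hat E^2]\le n^2\mu^2/2$. So every state $\rho\le2\boldsymbol\tau$ satisfies the energy constraint with $E=\mu$.

**Lemma S4 (Matching the thermal moments).** *For $\nu>0$ and $r\ge1$ there is a real function $h$ with $|h|\le1$ such that $\operatorname{Tr}[\tau h(\hat N)P]=0$ for every polynomial $P$ in $a,a^\dagger$ of degree less than $2r$, and*
$$\|\tau h(\hat N)\|_1\ge\tfrac12\Big(1+\tfrac1{2\nu(\nu+1)}\Big)^{-r}.$$

*Proof.* Define $h$ by the power series
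$$
g(w)=\sum_jh(j)w^j=\frac{1-q^2}{(1+qw)^2}\Big(\frac{q-w}{1-qw}\Big)^r.
$$
On the unit circle, the second factor has modulus one. The modulus of the first is a Poisson kernel, with average one. Hence $|h(j)|\le1$.

We have $\operatorname{Tr}[\tau h(\hat N)z^{\hat N}]=(1-q)g(qz)$, which has a zero of order $r$ at $z=1$. So $\tau h(\hat N)$ is orthogonal to every polynomial in $\hat N$ of degree less than $r$. Monomials that change the photon number contribute nothing.

At $z=-1$ the trace equals $\frac1{1+q}\big(\frac{2q}{1+q^2}\big)^r$. Finally, $\frac{1+q^2}{2q}=1+\frac1{2\nu(\nu+1)}$. ∎

**Lemma S5 (Fringes).** *For $0<\gamma\le1$ and $\xi\in\mathbb R^{2n}$, the operator*
$$\rho_{\xi,\gamma}=\boldsymbol\tau^{1/2}\big(1+\gamma\sin(\xi\cdot\hat R)\big)\boldsymbol\tau^{1/2}$$
*belongs to $\mathcal C(n,1,\nu,\mu)$. The distributions of $\xi\cdot\hat R$ in $\rho_{\xi,\gamma}$ and in $\boldsymbol\tau$ have total variation distance at least*
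$$\tfrac\gamma4\,e^{-|\xi|^2/4\mu}\big(1-e^{-(\mu-1/\mu)|\xi|^2}\big).$$

*Proof.* The operator lies between $0$ and $2\boldsymbol\tau$ and has trace one. After a passive rotation, $\xi\cdot\hat R=|\xi|\hat x_1$, so it has the form (1) with $t=1$.

The function $|\langle x|\tau^{1/2}|y\rangle|^2$ is the position density of a two-mode squeezed vacuum. Under it, $x$ has variance $\mu/2$. Given $x$, the variable $y$ is Gaussian with mean $\lambda x$ and variance $1/(2\mu)$, where $\lambda^2=1-\mu^{-2}$. The ratio of the two densities of $\hat x_1$ is therefore
$$1+\gamma e^{-|\xi|^2/4\mu}\sin(\lambda|\xi|x).$$
Now use $|\sin|\ge\sin^2$ and average over $x$. ∎

For the third family, fix $m\ge1$ and write each photon number as $j=j_0+mb+2mj_1$, with $0\le j_0<m$ and $b\in\{0,1\}$. This splits a mode into a qubit $b$ and a remainder. Because $q^j$ factorises, so does the thermal state:
$$\tau=\pi^{(m)}\otimes\tau^{(m)},\qquad\pi^{(m)}=\frac{\operatorname{diag}(1,q^m)}{1+q^m}.$$
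Write $\pi^{(m)}=\operatorname{diag}(\pi_0,\pi_1)$. The operator $\Sigma=|0\rangle\langle1|\otimes\mathbb 1$ lowers the photon number by exactly $m$. Define
$$X=|0\rangle\langle1|\otimes\tau^{(m)}=\frac{\tau\Sigma}{\pi_0}=\frac{\tau^{1/2}\Sigma\,\tau^{1/2}}{\sqrt{\pi_0\pi_1}}.$$

**Lemma S6 (The gate).** *For every $0\le g\le\frac16q^{m/2}(1-q^m)$ there are a two-mode unitary $W$, a diagonal qubit state $w\ge\frac12q^{2m}\mathbb 1$ and a $2\times2$ matrix $B$ with $\|B\|_2=g$ such that*
$$
W(\tau\otimes\tau)W^\dagger=\big(\tau\otimes w+X\otimes B+X^\dagger\otimes B^\dagger\big)\otimes\tau^{(2m)}. \tag{S2}
$$
*Here the second mode is split with parameter $2m$.*

*Proof.* The gate acts only on the two qubits, whose states are $\pi=\pi^{(m)}$ and $\pi'=\pi^{(2m)}$. Their Bloch vectors have lengths $\ell=\frac{1-q^m}{1+q^m}$ and $\ell'=\frac{2\ell}{1+\ell^2}>\ell$.

Consider the unitary orbit of the $4\times4$ matrix $\pi\otimes\pi'$. Taking the two diagonal $2\times2$ blocks is the moment map for the action of $U(2)\times U(2)$ on this orbit. Kirwan's theorem [21] states that, for a Hamiltonian action of a compact connected group on a compact connected symplectic manifold, the moment image meets the positive Weyl chamber in a convex set. Here it says that the pairs of decreasingly ordered spectra of the two blocks form a convex set.

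The identity gives the blocks $(\pi_0\pi',\pi_1\pi')$. Swapping the qubits and then rotating the first one until its diagonal is $\pi$ gives the blocks $(\pi_0\pi,\pi_1\pi)$. That rotation exists because $\ell'>\ell$.

By convexity, and after diagonalising each block, $(\pi_0w,\pi_1w)$ is attained for every $w$ on the segment from $\pi'$ to $\pi$. This is (S2), with $B$ the off-diagonal block. Unitaries preserve purity, so
$$2\|B\|_2^2=\operatorname{Tr}[\pi^2]\,\big(\operatorname{Tr}[\pi'^2]-\operatorname{Tr}[w^2]\big).$$
Along the segment, $\|B\|_2^2$ therefore varies continuously from zero to at least
$$\frac{\ell'^2-\ell^2}{8}\ge\frac{\ell^2(1-\ell^2)}8\ge\frac{q^m(1-q^m)^2}{32}.\qquad∎$$

For a unit vector $v\in\mathbb C^{n-1}$, let $\rho^W_v$ be the $n$-mode state that equals (S2) on mode $v$ and mode $n$, and is thermal elsewhere. Let $\rho^W_0$ be the same state without the terms in $B$. It does not depend on $v$. The trace distance between the two is $\|B\|_1\ge g$.

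For $n\ge3$ we have $\rho_v^W\in\mathcal D(n,\nu)$. To check the energy, note that $\rho_v^W\le2\rho_0^W$. The qubit of mode $n$ contributes $2m$ photons with probability at most $q^m$, and $2mq^{m/2}\le\frac32\mu$. Hence $\operatorname{Tr}[\rho^W_v\hat E^2]^{1/2}\le n\mu+\frac3{\sqrt2}\mu\le2n\mu$.

## S4. Lower bounds for statistical queries

**Lemma S7 (A random mode is hard to see).** *Let $\nu>0$, and let $h$ be a one-mode operator with $\|h\|\le1$ and $\operatorname{Tr}[\tau hP]=0$ for every polynomial $P$ of degree less than $2r$. For a uniformly random unit vector $v\in\mathbb C^n$ and any bounded $O$,*
$$\mathbb E_v\big|\operatorname{Tr}[\boldsymbol\tau h_vO]\big|^2\le\|O\|^2\binom{n+r-1}{r}^{-1}.$$

*Proof.* With $\psi_v=h_v^\dagger\Psi$, the trace equals $\langle\psi_v,O\Psi\rangle$. The vector $\psi_v$ has norm at most one. It is a superposition, with coefficients independent of $v$, of the Fock states $|i,j\rangle_v$ of the two auxiliary modes belonging to $a_v$. These states are proportional to ${:}a_v^{\dagger i}a_v^j{:}\,\Psi$, so by hypothesis only terms with $i+j\ge2r$ occur.

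The overlap of $|i,j\rangle_v$ with $|i',j'\rangle_{v'}$ vanishes unless $(i,j)=(i',j')$. In that case its modulus is $|\langle v,v'\rangle|^{i+j}$. Hence
$$\mathbb E_{v'}|\langle\psi_v,\psi_{v'}\rangle|\le\mathbb E_{v'}|\langle v,v'\rangle|^{2r}=\binom{n+r-1}r^{-1}.$$
By Schur's test, this bounds the norm of the Gram operator, which equals the norm of $\mathbb E_v|\psi_v\rangle\langle\psi_v|$. ∎

*Proof of Theorems 2 and 4(a).* Suppose that states $\rho_v$ and a reference state $\rho_0$ have two properties:

1. $\rho_v$ and $\rho_{v'}$ are more than $2\varepsilon$ apart in trace distance whenever $v\perp v'$.
2. $\mathbb E_v|\operatorname{Tr}[O(\rho_v-\rho_0)]|^2\le1/\Gamma$ whenever $\|O\|\le1$.

Run a learner that makes $N$ queries, and answer according to $\rho_0$. By Chebyshev's inequality, all the answers are valid for a random $\rho_v$ except with probability $N/(\theta^2\Gamma)$. Take a uniformly random orthogonal pair $v,v'$. The output cannot be $\varepsilon$-close to both states. So $\frac43\le1+2N/(\theta^2\Gamma)$, that is, $N\ge\theta^2\Gamma/6$.

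For Theorem 2, take $\rho_0=\boldsymbol\tau$ and $\rho_v=\boldsymbol\tau(1+h(\hat N_v))$, with $h$ from Lemma S4. If $v\perp v'$, then $\rho_{v'}$ is thermal on mode $v$. The two states are therefore at least $\frac12\|\tau h(\hat N)\|_1\ge\frac94\varepsilon$ apart. Lemma S7 gives $\Gamma=\binom{n+r-1}r$.

For Theorem 4(a), take $\rho^W_v$ and $\rho_0^W$ with $m=2r$ and the largest $g$ in Lemma S6. The assumptions give $q^r\ge21\varepsilon$ and $q^m\le q^{r+1}\le1/e$, so $g>2\varepsilon$. Property 1 follows by restricting to mode $v$ and mode $n$.

Let $O'$ be the partial trace over mode $n$ of $O$ against $B\otimes\tau^{(2m)}$. Then $\|O'\|\le\|B\|_1\le1$ and
$$\operatorname{Tr}[O(\rho_v^W-\rho_0^W)]=\frac2{\pi_0}\operatorname{Re}\operatorname{Tr}[\boldsymbol\tau\Sigma_vO'].$$
Since $\Sigma$ changes the photon number by $2r$, it satisfies the hypothesis of Lemma S7. As $\pi_0\ge1/2$, we may take $\Gamma=\frac1{16}\binom{n+r-2}r$. ∎

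## S5. Reductions from learning with errors

### A. Encoding a sample in thermal light

The next lemma is a quantum counterpart of the passage from modular to Gaussian samples in [12]. It uses rejection sampling and a Fejér kernel, which make the identities exact.

**Lemma S8 (Labelled thermal light).** *Let $\xi\in\mathbb R^2$ satisfy $\mu|\xi|^2\ge4d\log(8d)$. From an expected $O(1)$ samples, one can produce a known $d$-mode product state $\varrho$ and a number $z$ with $|z|\le1$ such that $\mathbb E\varrho=\boldsymbol\tau$. For uniform samples, $\mathbb E[z\varrho]=0$. For LWE samples with secret $s$,*
$$\mathbb E[z\varrho]=\tfrac14\,\boldsymbol\tau^{1/2}D(\xi)_v\,\boldsymbol\tau^{1/2},\qquad v=s/\sqrt d.$$

*Proof.* On one mode, let $Y=\xi\cdot\hat R/\sqrt d$. For $u\in\mathbb Z_Q$ define
$$M_u=\frac1Q\sum_{|l|<2d}\Big(1-\frac{|l|}{2d}\Big)e^{il(Y-2\pi u/Q)}.$$
The Fejér kernel is non-negative, so $M_u\ge0$. Since $Q>2d$,
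$$
\sum_uM_u=\mathbb 1,\qquad\sum_ue^{\pm2\pi iu/Q}M_u=\Big(1-\frac1{2d}\Big)e^{\pm iY}. \tag{S3}
$$
The probabilities $p(u)=\operatorname{Tr}[\tau M_u]$ satisfy
$$|Qp(u)-1|\le2\sum_{l\ge1}e^{-\mu l^2|\xi|^2/4d}\le\frac2{8d-1}\le\frac1{3d}.$$

Accept a sample $(u,y)\in\mathbb Z_Q^d\times\mathbb Z_Q$ with probability $\prod_i\frac{Qp(u_i)}{1+1/(3d)}$. The acceptance rate is at least $e^{-1/3}$. The accepted coordinates $u_i$ are independent with law $p$, and the law of $y$ given $u$ is unchanged. Output
$$
\varrho=\bigotimes_{i=1}^d\frac{\tau^{1/2}M_{u_i}\tau^{1/2}}{p(u_i)},\qquad z=\frac{e^{2\pi iy/Q}}{4\beta\,(1-\frac1{2d})^d}.
$$
Both $\beta$ and $(1-\frac1{2d})^d$ are at least $1/2$, so $|z|\le1$. For LWE samples,
$$\mathbb E[e^{2\pi iy/Q}\mid u]=\beta\prod_ie^{2\pi is_iu_i/Q},$$
and for uniform samples this conditional mean is zero. The identities now follow from (S3) and $\sum_is_iY_i=\xi\cdot\hat R_v$. ∎

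Each factor of $\varrho$ is at most $3d\,\tau$ and has explicitly computable Fock matrix elements. Truncating at $O(\mu\log(d/\eta))$ photons changes it by at most $\eta$. So $\varrho$ can be prepared within error $\eta$ in time $\operatorname{poly}(d,\nu,\log(1/\eta))$, and its homodyne outcomes can be sampled classically. We take these numerical errors to be negligible and omit them below.

**Lemma S9 (From learning to distinguishing).** *Suppose that LWE samples yield copies of a state $\rho_s$, and uniform samples yield copies of a known state $\rho_0$. Suppose also that a fixed local homodyne measurement gives densities $P_s$ and $P_0$ at total variation distance at least $5\varepsilon$, where $P_0$ can be evaluated and sampled. Then an explicit learner for the states $\rho_s$ solves LWE, using $O(\varepsilon^{-2})$ further copies and evaluations.*

*Proof.* Run the learner, stopping all computations at their time bounds. Let $\tilde P$ be the homodyne density of its output. Let $A$ be the set on which the value of $\tilde P/P_0$, computed within $\varepsilon$, exceeds one.

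If the input is LWE and the learner succeeds, then $\tilde P$ is at least $4\varepsilon$ from $P_0$. Hence $\tilde P(A)-P_0(A)\ge3\varepsilon$ and $P_s(A)-P_0(A)\ge2\varepsilon$. If the input is uniform, fresh outcomes fall in $A$ with probability exactly $P_0(A)$, whatever the learner did. Estimating the difference within $\varepsilon/2$, with failure probability $1/100$, gives advantage above $1/2$. ∎

### B. Proof of Theorem 3

Apply Lemma S8 with $\xi$ along the position axis and $|\xi|^2=4d\log(8d)/\mu$. Keep $\varrho$ with probability $(1+\operatorname{Im}z)/2$, and append $n-d$ thermal modes. Uniform samples give $\boldsymbol\tau$. LWE samples give
$$\boldsymbol\tau^{1/2}\big(1+\tfrac14\sin(|\xi|\hat x_v)\big)\boldsymbol\tau^{1/2}\in\mathcal C(n,1,\nu,\mu).$$
Since $v$ is real, measuring all the positions determines $\hat x_v$. By Lemma S5 and $\mu\ge3$, the two position densities are at distance at least
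$$\tfrac1{17}\exp\big(-d\log(8d)/\mu^2\big)\ge5\varepsilon.$$
Lemma S9 completes the proof. ∎

### C. Proof of Theorem 4(b)

Take $m=\lceil\nu\rceil$ and $J=\lceil\nu^2\rceil$. For large $\nu$ we have $q^m\in[\frac14,\frac12]$. Use the gate of Lemma S6 with $g=c_0\nu^{-4}$, where $c_0$ is a small constant.

**The operator $\Sigma$ has almost no low frequencies.** Write
$$\Pi_J\Sigma\Pi_J=\int f(\xi)D(\xi)\,d\xi,\qquad f(\xi)=\frac1{2\pi}\operatorname{Tr}[\Pi_J\Sigma\Pi_JD(-\xi)].$$
The trace is a sum of at most $J$ matrix elements $\langle j+m|D(-\xi)|j\rangle$ with $j+m\le J$. So $|f|\le J$ everywhere. Lemma S1(b) gives $|f(\xi)|\le Je^{-m}$ for $|\xi|\le1/10$. Lemma S1(a) gives $|f(\xi)|\le Je^{-|\xi|^2/8}$ for $|\xi|^2\ge128J$.

Let $\mathcal A$ be the annulus between these two radii. Its area $|\mathcal A|$ is $O(J)$. The thermal weight above $J-m$ photons is $e^{-\Omega(\nu)}$, and $\|\tau^{1/2}D(\xi)\tau^{1/2}\|_1\le1$. Therefore
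$$
\Big\|X-\frac1{\sqrt{\pi_0\pi_1}}\int_{\mathcal A}f(\xi)\,\tau^{1/2}D(\xi)\tau^{1/2}\,d\xi\Big\|_1\le e^{-\Omega(\nu)}. \tag{S4}
$$

**Preparing the state.** Draw $\xi$ uniformly from $\mathcal A$. For $c\le1/200$ it satisfies the hypothesis of Lemma S8, which supplies $(\varrho,z)$. Put
$$z'=\frac{4|\mathcal A|f(\xi)z}{\sqrt{\pi_0\pi_1}},\qquad w'=w+z'B+\bar z'B^\dagger.$$
We have $|z'|=O(\nu^4)$ and $w\ge\mathbb 1/32$. For small $c_0$, it follows that $w'\ge0$ and $\operatorname{Tr}w'\le2$.

Accept with probability $\frac12\operatorname{Tr}w'$. On acceptance, prepare $\varrho$ on the first $d$ modes, the state $(w'/\operatorname{Tr}w')\otimes\tau^{(2m)}$ on mode $n$, and $\tau$ on the others. The resulting state is proportional to $\mathbb E[\varrho\otimes w']$, tensored with the fixed factors.

For uniform samples this state is $\rho_0^W$. For LWE samples, (S2) and (S4) show that it is within $e^{-\Omega(\nu)}$ of $\rho_v^W$, where $v$ is $s/\sqrt d$ padded with zeros. If $c$ is small enough, the total error over $T+O(\varepsilon^{-2})$ copies is below $1/100$.

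**Homodyne detection sees the difference.** Let $\delta$ be the difference between $\rho_v^W$ and $\rho_0^W$, restricted to mode $v$ and mode $n$. It does not depend on $v$, and $\|\delta\|_1\ge2g$. On these two modes, both states are at most a constant times $\tau\otimes\tau$, so they have weight $e^{-\Omega(\nu)}$ above $J$ photons.

Apply Lemma S1(c) with $t=2$, $M=J$ and $\mathsf B$ trivial. It gives $\xi_1,\xi_2\in\mathbb R^2$ with
$$|\operatorname{Tr}[\delta\,D(\xi_1)\otimes D(\xi_2)]|=\Omega(gJ^{-6})=\Omega(\nu^{-16}).$$
Measure the quadrature along $\xi_1$ on each of the first $n-1$ modes, and the quadrature along $\xi_2$ on mode $n$. Since $v$ is real, $D(\xi_1)_v\otimes D(\xi_2)$ is a function of the outcomes with modulus one. The two outcome densities are therefore at distance $\Omega(\nu^{-16})\ge5\varepsilon$.

The data $w,B,\xi_1,\xi_2$ depend only on $\nu$ and can be built into the circuit. Lemma S9 completes the proof. ∎

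## S6. Sample complexity

*Proof of Theorem 5(a).* By Lemma S2(a), $G$ is given by $O(n^2)$ parameters of size $Z^{O(1)}$. By Lemma S2(b), it suffices to specify them within $Z^{-O(1)}$. The state $\omega$ is close to a state with at most $Z^{O(1)}$ photons, which lives in dimension $Z^{O(t)}$. Hence $\mathcal C(n,t,\nu,E)$ has an $(\varepsilon/20)$-net of size $\exp(Z^{O(t)})$.

Projecting onto at most $Z^{O(1)}$ photons in total moves every state of the class by at most $\varepsilon/20$. It leaves a space whose dimension has logarithm $O(n\log Z)$.

Now use quantum hypothesis selection [20]. Given $H$ known states in dimension $D$, it uses $\operatorname{poly}(\log H,\log D,1/\varepsilon)$ copies of an unknown state. With high probability it returns a hypothesis whose distance from that state is at most $3.01$ times the smallest such distance, plus $\varepsilon/4$. This gives the claim. ∎

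*Proof of Theorem 5(b).* Let $\xi\in\mathbb R^{2n}$ have independent centred Gaussian entries of variance $\varsigma^2=\frac\mu n\log\frac1{9\varepsilon}$. By Chebyshev's inequality, $n\varsigma^2\le|\xi|^2\le4n\varsigma^2$ with probability at least $0.9$. For such $\xi$, Lemma S5 shows that $\rho_{\xi,1}$ is more than $2\varepsilon$ from $\boldsymbol\tau$. A learner therefore distinguishes $\boldsymbol\tau$ from a random $\rho_{\xi,1}$ with advantage at least $1/4$.

Fix a record of $N$ single-copy outcomes. Its likelihood ratio is $\prod_i(1+f_i(\xi))$, where $f_i(\xi)=\operatorname{Tr}[\phi_i\sin(\xi\cdot\hat R)]$. Here $\phi_i$ is the state proportional to $\boldsymbol\tau^{1/2}M_i\boldsymbol\tau^{1/2}$, and $M_i$ is the observed POVM element, or its density for continuous outcomes.

Each $f_i$ is odd and bounded by one. Pairing $\xi$ with $-\xi$ and using the arithmetic–geometric mean inequality gives
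$$\mathbb E_\xi\prod_i(1+f_i)\ge\mathbb E_\xi\prod_i\sqrt{1-f_i^2}\ge1-\sum_i\mathbb E_\xi f_i^2.$$
Moreover, $f_i^2\le\operatorname{Tr}[\phi_i^{\otimes2}\,D(\xi)\otimes D(-\xi)]$. Let $\hat N_-$ count the photons in the $n$ difference modes of the two copies. A Gaussian integral gives
$$\mathbb E_\xi\,D(\xi)\otimes D(-\xi)=(1+\varsigma^2)^{-n}\Big(\frac{1-\varsigma^2}{1+\varsigma^2}\Big)^{\hat N_-},$$
and this operator has norm $(1+\varsigma^2)^{-n}$.

So the averaged likelihood ratio of every record is at least $1-N(1+\varsigma^2)^{-n}$. The advantage is then at most $N(1+\varsigma^2)^{-n}$, which forces $N\ge\frac14(1+\varsigma^2)^n$. ∎
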